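\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ddef}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\trace}{trace}

\title{Tight Frames All of Whose Subsets Have\\ Asymptotically MANOVA Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random subset of an equiangular tight frame (ETF) is known to have asymptotically MANOVA moments. We show that for suitable frames the same holds for \emph{every} subset, uniformly. For each integer $\kappa\ge2$ we prove, by a probabilistic construction, that there are ETFs with this property whose aspect ratio tends to $1/\kappa$, or to $1-1/\kappa$. They can be taken real if $4\nmid\kappa$. For every limiting aspect ratio $0<\gamma<1$ we also give a deterministic polynomial-time construction of real unit-norm tight frames, not equiangular, with the same property. Both families are asymptotically free from all bounded diagonal matrices at once. At any fixed signal-to-noise ratio they asymptotically maximize, among unit-norm frames, the capacity under the worst erasure pattern. Extreme eigenvalues are not controlled.
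\end{abstract}

\section{Moments of every subset}

Let $F$ be an $m\times n$ matrix whose columns form a unit-norm tight frame, with aspect ratio $\gamma=m/n<1$. Then $Q\Ddef\gamma F^*F$ is an orthogonal projection with constant diagonal $\gamma$, and every such projection comes from a unit-norm tight frame. The frame is an ETF when the off-diagonal entries of $Q$ have a common modulus. We write $\tau=\frac1n\trace$, and $\|\cdot\|$ for the operator norm. For a subset $K\subseteq[n]$, with coordinate projection $P_K$ and density $p=|K|/n$, define
\begin{equation}\label{moment}
m_k(K)\Ddef\tau\big((P_KF^*FP_K)^k\big).
\end{equation}
No expectation is taken in \eqref{moment}. We compare it with
\begin{equation}
m_k^{\rm MANOVA}(\gamma,p)\Ddef\gamma^{-k}\int y^k\,d\nu_{\gamma,p}(y),
\end{equation}
where $\nu_{\gamma,p}$ is the law of $e_1e_2e_1$ for two free projections $e_1,e_2$ of traces $p$ and $\gamma$. This is the MANOVA law \cite[Example 3.6.7]{vdn}, \cite{kunisky}. It has density
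\begin{equation}
\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi y(1-y)}\quad\text{on }[y_-,y_+],\qquad
y_\pm=\Big(\sqrt{p(1-\gamma)}\pm\sqrt{\gamma(1-p)}\Big)^2,
\end{equation}
and atoms of mass $1-\min(p,\gamma)$ at $0$ and $\max(p+\gamma-1,0)$ at $1$. With $x=\gamma^{-1}-1$, the first MANOVA moments are
\[
p,\qquad p+p^2x,\qquad p+3p^2x+p^3(x^2-x).
\]

Haikin, Zamir and Gavish \cite{hzg} observed that a \emph{random} subset of an ETF has a MANOVA spectrum, and this observation underlies the use of ETFs as analog erasure codes \cite{hgmz}. It was proved for real ETFs with $\gamma=1/2$ in \cite{mmp}. For general $\gamma$, Haikin and Zamir \cite{hz} derived a recursion for the limiting expected moments and checked the first ten. Kunisky \cite{kunisky} then proved the limit for all sufficiently incoherent tight frames.

These results describe typical erasure patterns. A code may also face bursts, or a pattern chosen with knowledge of the frame. Equiangularity gives some protection here, since every subset of an ETF satisfies
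\[
m_1(K)=p,\qquad m_2(K)=p+p\,x\,\frac{pn-1}{n-1}.
\]
We ask whether all the moments can be correct for all the subsets. The condition we use is the following. Call a matrix \emph{admissible} if it is real and diagonal, with trace zero and norm at most one. Put $Z\Ddef Q-\gamma I$ and
\begin{equation}\label{eps}
\varepsilon_k(F)\Ddef\max_{D_1,\dots,D_k\text{ admissible}}\big|\tau(D_1ZD_2Z\cdots D_kZ)\big| .
\end{equation}
A sequence of frames is \emph{uniformly free} if $\varepsilon_k\to0$ for every fixed $k$.

\begin{lemma}\label{lem:moments}
For every $k$ there is a constant $c_k$ such that every unit-norm tight frame satisfies
\begin{equation}
\max_{K\subseteq[n]}\big|m_k(K)-m_k^{\rm MANOVA}(\gamma,|K|/n)\big|\le c_k\,\gamma^{-k}\max_{j\le k}\varepsilon_j(F).
\end{equation}
\end{lemma}

Our two main results supply frames for which the right-hand side tends to zero.

\begin{theorem}\label{thm:etf}
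For every integer $\kappa\ge2$ there is a uniformly free sequence of ETFs with $n\to\infty$ and aspect ratio tending to $1/\kappa$, and another with aspect ratio tending to $1-1/\kappa$. If $4\nmid\kappa$, the frames can be taken real.
\end{theorem}

\begin{theorem}\label{thm:explicit}
For every $\gamma_0\in(0,1)$ there is a uniformly free sequence of real unit-norm tight frames with $n\to\infty$ and aspect ratio tending to $\gamma_0$. Each frame is constructed from four integer parameters, deterministically, in time polynomial in $n$.
\end{theorem}

For a signal-to-noise ratio $\rho>0$, let $C_F(K)\Ddef\frac1n\log\det(I+\rho F_K^*F_K)$, where $F_K$ consists of the columns in $K$. Up to normalization, this is the Shannon transform that measures capacity in \cite{hzg,hgmz}.

\begin{corollary}\label{cor}
Consider a uniformly free sequence of frames $F$ whose aspect ratio has a limit in $(0,1)$.
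\begin{itemize}
\item[(i)] For every continuous $\psi$ on $[0,1]$,
$\ \max_K\big|\tau(\psi(P_KQP_K))-\int\psi\,d\nu_{\gamma,|K|/n}\big|\to0$.
\item[(ii)] For fixed $\rho$, uniformly over $0\le j\le n$ and over all $m\times n$ matrices $\tilde F$ with unit-norm columns,
\[
\min_{|K|=j}C_{\tilde F}(K)\le\min_{|K|=j}C_F(K)+o(1).
\]
\end{itemize}
\end{corollary}

For $\kappa=2$, the frames of Theorem~\ref{thm:etf} make $\sqrt n\,(2Q-I)$ a real symmetric Hadamard matrix. Thus there are symmetric Hadamard matrices in which, for fixed $0<p\le1/2$, \emph{every} principal submatrix of order $\lfloor pn\rfloor$ has asymptotically a Kesten--McKay spectrum after scaling. This is the law found in \cite{mmp} for a random submatrix of a conference matrix.

Unlike the results for random subsets, Theorem~\ref{thm:etf} cannot hold for all ETFs. Two of the main classical constructions fail.
\begin{itemize}
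\item[(i)] A Steiner ETF \cite{fmt} with block size $\kappa$ is a union of simplices. The frame operator of each simplex is a fixed multiple of a coordinate projection, and each coordinate is used by $\kappa$ simplices. If $K$ is a union of about half of the simplices, then $F_KF_K^*$ has at most $\kappa+1$ distinct eigenvalues. Its spectrum therefore does not approach the MANOVA law. Our ETFs have Steiner parameters, so the behavior of the worst subset is not determined by $(m,n)$.
\item[(ii)] For a harmonic frame on a finite abelian group, such as a difference-set ETF, $Z$ is diagonal in the Fourier basis, with entries $1-\gamma$ and $-\gamma$. Multiplication $D$ by a nontrivial character is a shift in that basis. Hence $\tau((DZD^*Z)^2)\ge\min(\gamma,1-\gamma)^4$. Splitting $D$ into real and imaginary parts gives $\varepsilon_4\ge\min(\gamma,1-\gamma)^4/16$.
\end{itemize}

The closest earlier worst-case results concern fully random frames. Chen, Goldsmith and Eldar \cite{cge} showed that random sampling matrices attain the minimax capacity loss over all supports, and the Cauchy--Binet argument for Corollary~\ref{cor}(ii) follows theirs. For Haar-distributed frames, uniform freeness follows from concentration of measure and a union bound; see Jekel and Kunnawalkam Elayavalli \cite{jke} for statements of this kind. We know of no earlier example that is equiangular, and of none that is constructed deterministically in polynomial time.

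The results have the following limits. Theorem~\ref{thm:etf} is an existence statement, without a rate, and it covers only the stated aspect ratios. The frames of Theorem~\ref{thm:explicit} are not equiangular. In both theorems a subset may have $o(n)$ outlying eigenvalues. Hence nothing is claimed about unregularized noise amplification, or about the worst condition number studied in \cite{fm}.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Embed the diagonal matrices, with their trace $\tau$, in an algebra with a tracial state $\varphi$ that contains a projection $e$ of trace $\gamma$ free from them. Let $\delta_0=0$, and let $\delta_k$ be the maximum of
\[
|\tau(D_1Q\cdots D_kQ)-\varphi(D_1e\cdots D_ke)|
\]
over real diagonal $D_j$ of norm at most one. The normalized trace of $\prod_{j=1}^k(D_j-\tau(D_j)I)(Q-\gamma I)$ has modulus at most $2^k\varepsilon_k$. The same expression with $e$ in place of $Q$ has trace zero, by freeness.

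Expand both products into $4^k$ terms. Their scalar coefficients have modulus at most one. By $Q^2=Q$ and cyclicity, each term other than $D_1Q\cdots D_kQ$ reduces to a shorter product of the same form, to a diagonal matrix, or to $Q$. The same reductions apply to $e$. Thus
\[
\delta_k\le2^k\varepsilon_k+4^k\max_{j<k}\delta_j .
\]
Iterate this recursion and take $D_1=\dots=D_k=P_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows from Lemma~\ref{lem:moments} by uniform polynomial approximation of $\psi$. For (ii), expand the determinant in principal minors:
\begin{equation}\label{cb}
\binom nj^{-1}\sum_{|K|=j}\det(I+\rho\tilde F_K^*\tilde F_K)=\sum_{i=0}^j\rho^i\,\frac{\binom ji}{\binom ni}\,\sigma_i(\tilde F\tilde F^*).
\end{equation}
Here $\sigma_i$ is the $i$th elementary symmetric function of the eigenvalues. These $m$ eigenvalues are nonnegative and sum to $n$. By Maclaurin's inequality, \eqref{cb} is largest when they are equal, as they are for $F$. Therefore $\min_{|K|=j}C_{\tilde F}(K)\le\max_{|K|=j}C_F(K)$. By (i), the maximum and the minimum of $C_F$ over $|K|=j$ differ by $o(1)$, uniformly in $j$.
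\end{proof}

\section{Explicit frames of general aspect ratio}\label{sec:explicit}

Both constructions have the form
\begin{equation}\label{form}
Q=UQ_0U^*,\qquad U=VW,
\end{equation}
where $Q_0$ is a block-diagonal projection and $V,W$ are flat layers. A \emph{flat layer} is a unitary matrix that acts separately on the classes of a partition of the indices into sets of equal size. On each class it acts by a unitary matrix whose entries have equal modulus. We use the normalized Walsh--Hadamard matrix when the size is a power of two, and the DFT otherwise. The classes of $V$ are called \emph{fibers}, and those of $W$ are called \emph{cells}.

The two layers serve to make the diagonal of $U^*DU$ small for every admissible $D$. This is in the spirit of the spreading of erasures along an expander by Alon, Edmonds and Luby \cite{ael}.

\begin{lemma}\label{lem:layers}
Assume that a fiber and a cell share at most one index. Assume also that every mean-zero function $f$ from the fibers to $[-1,1]$ satisfies
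\begin{equation}\label{mix}
\underset{\text{cells }c}{\rm mean}\ \Big(\underset{\text{fibers }u\text{ meeting }c}{\rm mean}\ f(u)\Big)^2\le\lambda^2 .
\end{equation}
Let $D_1,\dots,D_k$ be admissible, let $A_j$ be $U^*D_jU$ with its diagonal set to zero, and let $Z_0=Q_0-\gamma I$. Then $\|A_j\|\le2$ and
\begin{equation}
\big|\tau(D_1Z\cdots D_kZ)-\tau(A_1Z_0\cdots A_kZ_0)\big|\le2^k\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $V^*D_jV$ is block diagonal on the fibers. On a fiber $u$, all its diagonal entries equal the mean $f(u)$ of $D_j$ over $u$. Its restriction to a cell is diagonal, because the indices of a cell lie in distinct fibers. Hence on a cell $c$, every diagonal entry of $U^*D_jU$ equals the inner mean in \eqref{mix}. The diagonal part $Y_j$ of $U^*D_jU$ thus satisfies $\|Y_j\|\le1$ and $\tau(|Y_j|)\le\lambda$.

Now $\tau(D_1Z\cdots D_kZ)=\tau\big(\prod_j(A_j+Y_j)Z_0\big)$. Delete $Y_1,Y_2,\dots$ in turn. Since $\|Z_0\|\le1$, the $j$th deletion changes the normalized trace by at most $2^{j-1}\lambda$.
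\end{proof}

The remaining trace is a sum over closed walks that alternate between steps of $A_j$ and steps of $Z_0$. For Theorem~\ref{thm:explicit} we arrange that no such walk exists.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We use the theorem of Lubotzky, Phillips and Sarnak \cite{lps} in the following form. Let $\ell$ and $q>\ell^6$ be primes congruent to $1$ modulo $4$, with $\ell$ a square modulo $q$. Then $G={\rm PSL}_2(\mathbb F_q)$ has an explicit generating set, consisting of $(\ell+1)/2$ elements and their inverses, with two properties:
\begin{itemize}
\item[(i)] the adjacency operator of the Cayley graph has norm at most $2\sqrt\ell$ on mean-zero functions;
\item[(ii)] no nonempty reduced word of length less than $2\log_\ell q$ equals the identity in $G$.
\end{itemize}

Fix integers $1\le d<h\le\ell-3$. Set aside two generators $a,b$ and their inverses. Let $s_1,\dots,s_h$ be distinct elements among the other $\ell-3$, and put $t_i=s_i\,a\,s_i\,b$. The index set is $G\times[h]$, so $n=h|G|$. We partition it in three ways, with one class for each $g\in G$:
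\begin{equation}\label{partitions}
\text{fibers }\{(g,i)\}_{i\in[h]},\qquad
\text{cells }\{(gs_i,i)\}_{i\in[h]},\qquad
\text{blocks }\{(gt_i,i)\}_{i\in[h]} .
\end{equation}
Let $H_d$ consist of $d$ rows of the flat unitary matrix of order $h$, and let $Q_0$ act on each block by $H_d^*H_d$. Define $Q$ by \eqref{form}. Then $\gamma=d/h$, and $Z_0$ has zero diagonal.

A fiber and a cell share at most one index, since the $s_i$ are distinct. The inner mean in \eqref{mix} is $\frac1h\sum_if(gs_i)$. We have omitted $\ell+1-h$ generators, so by (i), \eqref{mix} holds with
\[
\lambda=\frac{2\sqrt\ell+\ell+1-h}{h}.
\]

We claim that for arbitrary diagonal $D_j$, with $A_j$ the off-diagonal part of $U^*D_jU$,
\begin{equation}\label{nowalk}
\trace(Z_0A_1\cdots Z_0A_k)=0\qquad\text{whenever }1\le k<\tfrac16\log_\ell q .
\end{equation}
A nonzero entry of $Z_0$ leads from $(g,i)$ to $(g\,t_i^{-1}t_j,\,j)$ with $i\ne j$, where
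\[
t_i^{-1}t_j=b^{-1}s_i^{-1}\,a^{-1}\,(s_i^{-1}s_j)\,a\,s_j\,b .
\]
A nonzero entry of an $A$ factor comes from a move within a cell, then within a fiber, then within a cell. It leads from $(g,j)$ to a different index $(gw,i')$, where $w$ is a word of length at most $4$ in the $s_i^{\pm1}$. Either $w$ is nontrivial in the free group on the generators, or $j\ne i'$.

A nonzero term in \eqref{nowalk} would therefore give a word of length at most $12k$ that equals the identity in $G$. Between two consecutive letters $a^{\pm1}$ of this word stands either $s_i^{-1}s_j$ with $i\ne j$, or $s_j\,b\,w\,b^{-1}s_{i'}^{-1}$. Neither contains $a$, and both are nontrivial in the free group. For the second, the letters $b^{\pm1}$ survive if $w\neq1$, and otherwise $j\ne i'$. So no letter $a^{\pm1}$ cancels, and the reduced word is nonempty. This contradicts (ii) and proves \eqref{nowalk}.

Apply \eqref{nowalk} with $k=1$ and with $D_1$ the projection on one coordinate. Since $Z_0$ has zero diagonal, it gives $\trace(D_1Z)=0$. Hence $Q$ has constant diagonal $\gamma$ and defines a unit-norm tight frame. Lemma~\ref{lem:layers} and \eqref{nowalk} now give
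\begin{equation}\label{rate}
\varepsilon_k(F)\le2^k\,\frac{2\sqrt\ell+\ell+1-h}{h}\qquad\text{for all }k<\tfrac16\log_\ell q .
\end{equation}

Let $h\to\infty$ through powers of two, so that the frame is real, and take $d=\lfloor\gamma_0h\rfloor$. Let $\ell$ be the least prime $\ell\equiv1\pmod4$ with $\ell\ge h+3$. The prime number theorem for progressions gives $\ell/h\to1$. Let $q\equiv1\pmod{4\ell}$ be primes with $\log_\ell q\to\infty$; by quadratic reciprocity, $\ell$ is a square modulo $q$. Then \eqref{rate} tends to zero for every $k$. The construction from $(\ell,q,h,d)$ takes polynomial time, as detailed in Section~\ref{sec:impl}.
\end{proof}

\section{Construction of the equiangular frames}\label{sec:etf}

In an ETF every two vectors have a nonzero inner product, so closed walks can no longer be excluded. We instead build a large family of ETFs of the form \eqref{form}, all with the same $U$. Section~\ref{sec:vanish} shows that the walks nearly cancel for most members of the family.

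The construction nests the Steiner construction of \cite{fmt} twice; compare the use of group divisible designs in \cite{fj}. It rests on one observation. Suppose that a submatrix between two classes of size $r$ has a single nonzero entry, of modulus $\mu$. After conjugation by a flat layer, all entries of that submatrix have modulus $\mu/r$.

The designs come from the following theorem of Barber, K\"uhn, Lo and Osthus \cite{bklo}. Its case of a complete graph $\mathcal G$ is due to Wilson \cite{wilson}. We write $e(\cdot)$ for the number of edges.

\medskip\noindent\emph{Decomposition theorem.} For every graph $J$ there are $\eta>0$ and $v_*$ with the following property. Let $\mathcal G$ have $v\ge v_*$ vertices and minimum degree at least $(1-\eta)v$. Suppose that $e(J)$ divides $e(\mathcal G)$, and that the greatest common divisor of the degrees of $J$ divides every degree of $\mathcal G$. Then the edges of $\mathcal G$ can be partitioned into copies of $J$.
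\medskip

Fix $\kappa\ge2$ and a large $r>\kappa$. If $4\nmid\kappa$, let $r$ be a power of two congruent to $1$ modulo the odd part of $\kappa$. Otherwise let $r\equiv1\pmod\kappa$. In both cases $\kappa$ divides $(r-1)(r-2)$.

A \emph{pattern} is a set of indices partitioned into cells of size $r$, together with disjoint $\kappa$-element sets of indices called blocks. A block meets each cell at most once, and any two distinct cells are both met by at most one block. We need two patterns.
\begin{itemize}
\item[(i)] \emph{The regular pattern.} Take a prime $N>r$. The cells are labeled by $[\kappa]\times\mathbb Z_N$, and the first coordinate is the \emph{type} of the cell. For each $(a,j)\in\mathbb Z_N\times[r]$, a block takes one index from each cell $(i,a+ij)$, $i\in[\kappa]$. Two cells of a block determine $(a,j)$. Every cell is used by exactly $r$ blocks, so the blocks partition the indices.
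\item[(ii)] \emph{The Steiner pattern.} There are $v_0=(\kappa-1)(r-1)+1$ cells. Since $v_0\equiv2-r\pmod\kappa$, we have $\kappa\mid v_0(r-1)$. The decomposition theorem therefore partitions the complete graph on the cells into $\kappa$-cliques. Each clique gives a block. Every cell is used by $r-1$ blocks and has one spare index.
\end{itemize}
Join two indices of the regular pattern if their cells are distinct and are met by a common block. The resulting graph $\Gamma$ has $\kappa Nr$ vertices and is regular of degree $\Delta=(\kappa-1)r^2$. The same rule applied to the Steiner pattern gives the complete graph on $rv_0$ vertices. In both patterns we call joined indices \emph{adjacent}.

\begin{lemma}\label{lem:design}
There are an integer $h\ge r$, a disjoint union $\Omega$ of copies of the two patterns, and a partition of $\Omega$ into fibers of size $h$, such that:
\begin{itemize}
\item[(i)] each fiber meets each copy at most once, and it meets exactly one Steiner copy;
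\item[(ii)] between any two distinct fibers there is exactly one adjacent pair of indices;
\item[(iii)] \eqref{mix} holds with $\lambda^2=29/r$.
\end{itemize}
If $4\nmid\kappa$, then $h$ is a power of two.
\end{lemma}

\begin{proof}
Choose a large $w\equiv1\pmod{4e(\Gamma)}$. Since $\Delta$ divides $2e(\Gamma)$, the complete graph on $w$ vertices decomposes into $c=\binom w2/e(\Gamma)$ copies of $\Gamma$. The number $c$ is even, and we may assume $c\ge r$. Let $J$ be the disjoint union of one copy of $\Gamma$ and one $w$-clique. The greatest common divisor of its degrees is $\Delta$, and $e(J)=(1+c)\kappa Nr\Delta/2$.

Put $v=rv_0+(h-1)\Delta$. We choose $h$ so that
\begin{equation}\label{div}
v_0\mid(h-1)(\kappa-1)r\qquad\text{and}\qquad(1+c)\kappa N\mid(h-1)\,v/r .
\end{equation}
If $4\mid\kappa$, take $h\equiv1$ modulo $(1+c)\kappa Nv_0$. If $4\nmid\kappa$, take a power of two congruent to $1$ modulo the odd part of this number. In the latter case only the prime $2$ needs checking. The largest power of two dividing $v_0=(\kappa-1)r-(\kappa-2)$ divides $r$, because $v_0=r$ for $\kappa=2$ and $0<\kappa-2<r$ otherwise. Also $(1+c)N$ is odd, and $v/r$ is even when $\kappa$ is even. So \eqref{div} holds in both cases, for arbitrarily large $h$.

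By the first condition in \eqref{div}, we can partition $[v]$ into groups of size $rv_0$. Place a Steiner pattern on each group. The pairs in different groups form a graph $\mathcal G$ that is regular of degree $v-rv_0=(h-1)\Delta$. By the second condition, $e(J)$ divides $e(\mathcal G)$. For large $h$, the graph $\mathcal G$ therefore decomposes into copies of $J$.

Split each $w$-clique of this decomposition into copies of $\Gamma$. To do so, use one fixed decomposition and relabel its vertices by a uniformly random bijection, independently for each clique. Place a regular pattern on every copy of $\Gamma$, including the separate copy in each $J$.

Let $\Omega$ be the disjoint union of all the patterns. The fiber of $u\in[v]$ is the set of indices placed at $u$. It contains one Steiner index and $h-1$ regular indices, because $\Gamma$ has degree $\Delta$. Properties (i) and (ii) hold by construction.

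For (iii), take $h$ so large that $rv_0/v\le1/r$. A mean-zero function with values in $[-1,1]$ is a convex combination of functions $f=s-\bar s$, where $s\in\{\pm1\}^v$ has mean $\bar s$. The left side of \eqref{mix} is convex, so it suffices to treat these $2^v$ functions. They satisfy $|f|\le2$.

Fix such an $f$. The sum of $f(u)f(u')$ over all pairs $u\ne u'$ is nonpositive. The $w$-cliques miss a fraction $\theta\le rv_0/v+1/(1+c)\le2/r$ of the pairs. Hence the mean of $f(u)f(u')$ over their edges is at most $4\theta/(1-\theta)\le16/r$.

For each clique let $X\in[0,4]$ be the mean, over its cells, of the squared average of $f$ on the cell. These variables are independent. Each cell occupies a uniformly random $r$-subset of its clique. So the mean of $X$ over the cliques has expectation at most $4/r+16/r$. If there are $B$ cliques, Hoeffding's inequality shows that this mean exceeds $21/r$ with probability at most $\exp(-B/(8r^2))$.

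With $r$ and $w$ fixed, $B$ grows like $v^2$. For large $h$ the last probability is below $2^{-v}$, and one choice of the bijections works for all $s$. The cells outside the cliques form a fraction at most $1/h+1/(1+c)\le2/r$ of all cells. They add at most $8/r$, which proves (iii).
\end{proof}

We now define the frame. Let $n=|\Omega|=vh$, and let $\Omega_0$ be the union of the regular copies. Let $\pi$ be any permutation of $\Omega$ that preserves each cell and fixes the Steiner indices. Put
\begin{equation}\label{Q0}
Q_0=\frac1\kappa\sum_{\text{blocks }C}\mathbf 1_{\pi(C)}\mathbf 1_{\pi(C)}^*,\qquad Q=VWQ_0W^*V^*,
\end{equation}
where $V$ and $W$ are flat layers on the fibers and on the cells. Both layers are chosen independently of $\pi$. The blocks are disjoint, so $Q_0$ and $Q$ are projections.

\begin{lemma}\label{lem:etf}
For every such $\pi$, the projection $Q$ in \eqref{Q0} defines an ETF. With $R=rh$, its parameters are
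\begin{equation}\label{params}
n=(\kappa-1)R^2-(\kappa-2)R,\qquad\gamma=\frac1\kappa\Big(1-\frac1R\Big).
\end{equation}
It is real if $4\nmid\kappa$.
\end{lemma}

The values \eqref{params} are those of a Steiner ETF with block size $\kappa$ and simplices of $R$ vectors. For $\kappa=2$ they give $n=R^2$, and the proof shows that all entries of $2Q-I$ are $\pm1/\sqrt n$.

\begin{proof}
The matrix $Q_0-I/\kappa$ has entry $1/\kappa$ at distinct indices of a set $\pi(C)$, and diagonal entry $-1/\kappa$ at each spare index. Its other entries vanish. Between two distinct cells it thus has one nonzero entry if a block meets both, and none otherwise. Within a Steiner cell it has one nonzero entry, which is diagonal. Within a regular cell it has none.

Consequently $W(Q_0-I/\kappa)W^*$ has entries of modulus $1/(\kappa r)$ at adjacent pairs, and diagonal entries $-1/(\kappa r)$ at Steiner indices. It vanishes elsewhere. By Lemma~\ref{lem:design}(i) and (ii), it has exactly one nonzero entry between any two fibers, equal or distinct. Within a single fiber that entry is diagonal.

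After conjugation by $V$, every entry of $Q-I/\kappa$ has modulus $1/(\kappa R)$, and every diagonal entry equals $-1/(\kappa R)$. The formula for $n$ follows from $n=vh$. If $r$ and $h$ are powers of two, all the matrices are real.
\end{proof}

\section{Uniform vanishing of the alternating traces}\label{sec:vanish}

Choose $\pi$ uniformly at random. For a block $C$ of a regular copy, let $T_C$ be the matrix with entry $1/\kappa$ at pairs of distinct indices of $\pi(C)$, and zero elsewhere. Put $T=\sum_CT_C$. This is the restriction of $Q_0-I/\kappa$ to $\Omega_0$. In this section $C$ always denotes a regular block, and $n_0=|\Omega_0|=n(1-1/h)$. The $T_C$ act on disjoint sets of indices, and any sum of distinct ones has norm at most one.

For a bounded number of matrices, the next lemma is a form of the freeness over the diagonal studied by Au et al.\ \cite{acdgm}. We need it for exponentially many matrices at once. This is possible because $\pi$ carries about $\log r$ bits of randomness per index, whereas a subset is described by one bit per index.

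\begin{lemma}\label{lem:random}
Fix $\kappa$ and $k$. For each $r$, let $\mathcal A$ be a family of at most $4^{n_0}$ complex matrices on $\Omega_0$, not depending on $\pi$, each with zero diagonal and norm at most one. Then, as $r\to\infty$,
\begin{equation}
\max_{A_1,\dots,A_k\in\mathcal A}\ \frac1{n_0}\big|\trace(A_1T\cdots A_kT)\big|\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{word of length $j$}, for $0\le j<k$, is a product
\[
M=B_0TB_1T\cdots TB_j
\]
in which $B_0,\dots,B_{j-1}\in\mathcal A$. The last letter $B_j$ is either in $\mathcal A$, in which case the word is \emph{pure}, or of the form $ASA'$ with $A,A'\in\mathcal A$ and $S$ a diagonal sign matrix. All letters have norm at most one and do not depend on $\pi$. There are $e^{O(n_0)}$ words.

For a set $\mathcal I$ of blocks, let $T^{\mathcal I}=T-\sum_{C\in\mathcal I}T_C$. Let $M^{\mathcal I}$ be the word with every $T$ replaced by $T^{\mathcal I}$. We write $T^C$ and $M^C$ when $\mathcal I=\{C\}$. Finally, $[M]_C$ denotes the $\kappa\times\kappa$ principal submatrix of $M$ on $\pi(C)$.

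\medskip\noindent\emph{Step 1: off-diagonal entries after deleting a block.} Define
\begin{equation}\label{zeta}
\zeta\Ddef\max_{\text{words }M}\ \frac1{n_0}\sum_C\ \sum_{\substack{y,y'\in\pi(C)\\ y\ne y'}}\big|M^C_{y,y'}\big| .
\end{equation}
We show that $\zeta\to0$ in probability.

Fix $0<\epsilon<1$, a word $M$ of length $j$, and an ordered pair of distinct types. Let $a_C,b_C$ be the indices of $C$ of these two types, and put
\[
x_C(\mathcal I)=\big|M^{\mathcal I}_{\pi(a_C),\pi(b_C)}\big| .
\]
Let $\mathcal E$ be the event that at least $\epsilon n_0$ blocks have $x_C(\{C\})>\epsilon$. To bound its probability, draw an auxiliary set $\mathcal I$, independent of $\pi$, that contains each block independently with probability $\delta=(\epsilon/(8k))^2$. Call a block $C\in\mathcal I$ \emph{marked} if
\begin{itemize}
\item[(a)] $x_C(\mathcal I)>\epsilon/2$, and
\item[(b)] at least $\delta r/2$ indices in the cell of $b_C$ belong to blocks of $\mathcal I$.
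\end{itemize}
Let $\mathcal M$ be the event that at least $t=\lceil\delta\epsilon n_0/4\rceil$ blocks are marked. We bound $\Pr(\mathcal M)$ from below and from above.

For the lower bound, fix $\pi$ and condition on $C\in\mathcal I$. Telescoping gives
\[
M^C-M^{\mathcal I}=\sum_{l=1}^j\big(B_0T^{\mathcal I}\cdots T^{\mathcal I}B_{l-1}\big)\,(T^C-T^{\mathcal I})\,\big(B_lT^C\cdots T^CB_j\big).
\]
Column $\pi(b_C)$ of the last factor is a vector $z$ of norm at most one that does not depend on $\mathcal I$. The matrices $T_{C'}$ have orthogonal ranges, so
\[
E\,\|(T^C-T^{\mathcal I})z\|^2=\delta\sum_{C'\ne C}\|T_{C'}z\|^2\le\delta .
\]
Hence $E|x_C(\mathcal I)-x_C(\{C\})|\le j\sqrt\delta\le\epsilon/8$. If $x_C(\{C\})>\epsilon$, Markov's inequality shows that (a) fails with probability at most $1/4$. The $r$ indices of a cell belong to distinct blocks. So for large $r$, Chebyshev's inequality shows that (b) also fails with probability at most $1/4$.

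For each $\pi\in\mathcal E$, the expected number of marked blocks is therefore at least $\delta\epsilon n_0/2$. Their number never exceeds $n_0$, and so
\begin{equation}\label{lower}
\Pr(\mathcal M)\ge\frac{\delta\epsilon}4\Pr(\mathcal E).
\end{equation}

For the upper bound, condition on $\mathcal I$ and on the values of $\pi$ at all indices other than the $b_C$ with $C\in\mathcal I$. This determines the matrix $M^{\mathcal I}$ and all the positions $\pi(a_C)$. In each cell $c$, the $r_c$ unrevealed indices are sent to the $r_c$ unused positions by a uniform bijection. These bijections are independent.

A row of $M^{\mathcal I}$ has at most $4/\epsilon^2$ entries of modulus above $\epsilon/2$. So (a) confines $\pi(b_C)$ to at most $4/\epsilon^2$ positions. Take any $t$ blocks of $\mathcal I$ that satisfy (b), and suppose that $t_c$ of them have $b_C$ in the cell $c$. The probability that all of them satisfy (a) is at most
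\[
\prod_c\frac{(4/\epsilon^2)^{t_c}}{r_c(r_c-1)\cdots(r_c-t_c+1)}\le\Big(\frac{8e}{\epsilon^2\delta r}\Big)^t .
\]
Here we used that, for $t_c\ge1$, the denominator is at least $(r_c!)^{t_c/r_c}\ge(r_c/e)^{t_c}$, and that $r_c\ge\delta r/2$. There are at most $2^{n_0}$ choices of the $t$ blocks. With \eqref{lower}, this gives for large $r$
\begin{equation}\label{superexp}
\Pr(\mathcal E)\le\frac4{\delta\epsilon}\,2^{n_0}\Big(\frac{8e}{\epsilon^2\delta r}\Big)^{\delta\epsilon n_0/4}.
\end{equation}

As $r\to\infty$, the bound \eqref{superexp} is eventually below $e^{-Ln_0}$ for every fixed $L$. We may therefore sum it over all words and all pairs of types. Every entry of $M^C$ has modulus at most one, so $\zeta\le2\kappa^2\epsilon$ with probability tending to one. Since $\epsilon$ was arbitrary, $\zeta\to0$ in probability.

\medskip\noindent\emph{Step 2: induction on the length.} This step is deterministic, and its implied constants depend only on $\kappa$ and $k$. For a word $M$ of length $j$ and for $l<j$, let $M_l=B_0T\cdots TB_l$ be its prefix, which is pure. Telescoping in the other direction,
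\[
M-M^C=\sum_{l=0}^{j-1}M_l^C\,T_C\,\big(B_{l+1}T\cdots TB_j\big).
\]
Since $T_C$ is supported on $\pi(C)\times\pi(C)$, it follows that
\begin{equation}\label{restore}
\big\|[M]_C-[M^C]_C\big\|\le\sum_{l=0}^{j-1}\big\|[M_l^C]_C\big\| .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{induct}
\sum_C\big\|[M^C]_C\big\|=O(\zeta n_0)\qquad\text{for every pure word $M$ of length $j$}.
\end{equation}
The off-diagonal entries are controlled by \eqref{zeta}, so only the diagonal entries are in question. For $j=0$ they vanish by assumption.

Let $j\ge1$, and let $S$ be any diagonal sign matrix. By cyclicity,
\[
\trace(SM)=\trace(T\widetilde M)=\sum_C\trace\big([T_C]_C\,[\widetilde M]_C\big),\qquad
\widetilde M=B_1T\cdots T(B_jSB_0),
\]
where $\widetilde M$ is a word of length $j-1$. By \eqref{restore} and the induction hypothesis, replacing each $[\widetilde M]_C$ by $[\widetilde M^C]_C$ changes the sum by $O(\zeta n_0)$. As $T_C$ has zero diagonal, the new sum involves only off-diagonal entries. By \eqref{zeta}, it is $O(\zeta n_0)$ as well.

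Thus $\trace(SM)=O(\zeta n_0)$ for every $S$. Choose $S$ to match the signs of the real parts of the diagonal of $M$, and then those of the imaginary parts. We get $\sum_y|M_{y,y}|=O(\zeta n_0)$. By \eqref{restore} and the induction hypothesis again, the same bound holds for the diagonal entries of the matrices $[M^C]_C$. This proves \eqref{induct}.

Finally, take the pure word $M=A_1T\cdots TA_k$. By \eqref{restore} and \eqref{induct},
\[
\trace(A_1T\cdots A_kT)=\sum_C\trace\big([M]_C\,[T_C]_C\big)=O(\zeta n_0).
\]
Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etf}]
Let $r\to\infty$ through the values allowed in Section~\ref{sec:etf}. For each $r$, fix the structure of Lemma~\ref{lem:design} and draw $\pi$ at random. By Lemma~\ref{lem:etf} the result is always an ETF, and $\gamma\to1/\kappa$.

For a diagonal sign matrix $S$ on $\Omega$, put $D_S=(S-\tau(S)I)/2$. This matrix is admissible. Every admissible matrix is twice a convex combination of the $D_S$. By multilinearity, $\varepsilon_k$ is at most $2^k$ times the maximum in \eqref{eps} restricted to the $D_S$.

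Let $A_S$ be the off-diagonal part of $U^*D_SU$. Extend $T$ by zero outside $\Omega_0$. Then $Z_0-T$ is the sum of $I/(\kappa R)$ and a matrix of norm at most one supported on the $n/h$ Steiner indices. Hence $\tau(|Z_0-T|)\le2/h\le2/r$. Lemmas~\ref{lem:layers} and~\ref{lem:design} now give
\[
\tau(D_{S_1}Z\cdots D_{S_k}Z)=\tau(A_{S_1}T\cdots A_{S_k}T)+O_k(r^{-1/2}),
\]
uniformly in $S_1,\dots,S_k$.

The trace on the right depends only on the restrictions of the $A_S$ to $\Omega_0$. These restrictions, divided by two, form a family of at most $2^n\le4^{n_0}$ matrices that satisfies the assumptions of Lemma~\ref{lem:random}. Therefore $\varepsilon_k\to0$ in probability for every fixed $k$.

If $k(r)\to\infty$ slowly enough, then for each large $r$ some $\pi$ has $\varepsilon_j\le1/k(r)$ for all $j\le k(r)$. These choices give a uniformly free sequence of ETFs, real when $4\nmid\kappa$. The complementary projection $I-Q$ defines an ETF of aspect ratio $1-\gamma$. It replaces $Z$ by $-Z$, so it has the same values $\varepsilon_k$.
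\end{proof}

\section{Implementation of the explicit frames}\label{sec:impl}

The frame of Theorem~\ref{thm:explicit} is obtained from $(\ell,q,h,d)$ as follows.
\begin{itemize}
\item[(i)] Find $\iota\in\mathbb F_q$ with $\iota^2=-1$. List the $\ell+1$ integer solutions of $z_0^2+z_1^2+z_2^2+z_3^2=\ell$ with $z_0$ positive and odd and $z_1,z_2,z_3$ even. The generators of \cite{lps} are the matrices
\[
\begin{pmatrix}z_0+\iota z_1&z_2+\iota z_3\\-z_2+\iota z_3&z_0-\iota z_1\end{pmatrix},
\]
taken modulo scalars.
\item[(ii)] Enumerate the $q(q^2-1)/2$ elements of $G$ and tabulate the three partitions \eqref{partitions}.
\item[(iii)] Output
\[
F=\sqrt{h/d}\ \Big(\bigoplus_{\text{blocks}}H_d\Big)\,W^*V^* .
\]
\end{itemize}
Each step takes time polynomial in $n$. When $h$ is a power of two, $F$ is an integer matrix times a common scale factor. Multiplication by $F$ or $F^*$ then consists of three rounds of Walsh--Hadamard transforms of length $h$, separated by fixed permutations, and costs $O(n\log h)$ operations. The guarantee \eqref{rate} requires $q>\ell^{6k}$, so the lengths it covers are very large. Whether a uniformly free sequence of ETFs can be constructed in deterministic polynomial time is left open.

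\end{document}
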